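# Minimax Rates of $m$-Piecewise Mechanisms for Estimating Numerical Distributions under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise-based mechanisms are the standard tool for collecting a bounded number under local differential privacy (LDP). Zheng, Mishra and Hu asked how many pieces such a mechanism should have, and gave numerical evidence that three suffice to minimize the error of one report. We answer the question for distribution estimation, where three pieces turn out to be far from enough.

Suppose $n$ users hold independent samples from a distribution on $[0,1)$, all apply the same $\varepsilon$-LDP mechanism with $m\ge3$ pieces, and the collector may use any estimator. We determine the minimax Wasserstein and histogram errors, up to universal constants, for every $n$, $m$ and $\varepsilon$. For $\varepsilon\le1$ and $n\varepsilon^2\ge2$, the Wasserstein error has order
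$$\frac{\log(n\varepsilon^2)}{\sqrt{n\varepsilon^2}}+\frac1{(mn\varepsilon^2)^{1/3}}.$$
Thus any bounded number of pieces loses a polynomial factor. The same rates hold for adaptively chosen mechanisms when pieces are counted along the input. For that count, with odd $m$, many bins and sufficiently many users, we also find the sharp constant of the squared histogram error and a closed-form mechanism attaining it.

**Keywords:** local differential privacy, piecewise mechanisms, distribution estimation, minimax rates

## 1 Introduction

Sensor readings, ages and durations are numbers in a known range. A platform that collects them usually wants their distribution, from which it reads histograms, quantiles and range counts. Under *local differential privacy* (LDP), each user randomizes the value before sending it, and the distribution must be recovered from the randomized reports.

The usual randomizers are *piecewise-based mechanisms*, such as the piecewise mechanism PM [16] and the square wave mechanism SW [11]. Their output density has three pieces: it is high on a window determined by the input and low on either side.

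Zheng, Mishra and Hu [19] generalized these to mechanisms with $m$ arbitrary pieces and asked whether more pieces give better utility. Their numerical optimization supports the hypothesis that three pieces minimize the worst-case distance between an input and its report. They also argued that the resulting mechanism, OGPM, is optimal for distribution estimation when reports are used unprocessed. A collector, however, knows the mechanism and can correct for it. This leads to the question: *how many pieces are needed to learn the distribution, if any estimator is allowed?*

The design space is large. The piece boundaries may depend on the input in any way, for example through a hash function, so deconvolution bounds for particular noise laws do not apply. General LDP lower bounds do not see the number of pieces at all.

This paper determines the trade-off between pieces, privacy and accuracy for independent samples from a distribution on an interval. Table 1 compares the outcome with existing mechanisms. Our contributions are the following.

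- *(Tight rates)* For all $n$, $\varepsilon$ and $m\ge3$, we find the minimax Wasserstein and histogram errors of a common $m$-piece mechanism, up to universal constants. Matching the unrestricted rate takes order $ke^{-\varepsilon}$ pieces for a histogram with $k\ge e^\varepsilon$ bins. For Wasserstein error with $\varepsilon\le1$, it takes order $\sqrt{n\varepsilon^2}/\log^3(n\varepsilon^2)$ pieces.
- *(Adaptive protocols)* The same rates hold when mechanisms are chosen adaptively and pieces are counted along the input. The case $m=3$ covers every mechanism whose likelihood is unimodal in the input.
- *(Sharp constant)* For the input count with odd $m$, we find the leading constant of the squared histogram error when $k\gg me^\varepsilon$ and $n$ is large. It is attained by reporting random arcs whose length is $j$ with probability $2/(4j^2-1)$, suitably truncated.
- *(Existing mechanisms)* We determine the Wasserstein rates of PM and SW. For large $\varepsilon$ and $n$, both are beaten by a factor exponential in $\varepsilon$ by another three-piece mechanism.

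**Table 1.** Order of the worst-case Wasserstein error with the best estimator, for fixed $\varepsilon\ge1$, fixed $m\ge3$ and sufficiently large $n$.

| Mechanism | Error |
|---|---|
| OGPM on the interval [19] | at least $e^{-\varepsilon/2}$ |
| PM [16] | $e^{-\varepsilon/6}\,n^{-1/3}$ |
| SW [11] | $\varepsilon^{1/3}e^{-\varepsilon/3}\,n^{-1/3}$ |
| Best with $m$ pieces (this paper) | $e^{-2\varepsilon/3}\,(mn)^{-1/3}$ |
| Best without restriction | $e^{-\varepsilon/2}\,n^{-1/2}\log n$ |

**Structure.** Section 3 gives the rates and the matching mechanism. Section 4 derives the sharp constant, and Section 5 treats existing mechanisms. Full proofs are in Appendix A.

## 2 Preliminaries

This section defines the estimation problem and the two ways of counting pieces.

### 2.1 Problem Formulation

There are $n$ users, holding independent samples from an unknown distribution $P$ on $\mathcal D=[0,1)$. Each user reports once. Write $F(t)=P([0,t))$, and let $p\in\mathbb R^k$ list the masses that $P$ gives to $k$ equal bins. We consider three losses:
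$$W_1(\hat P,P)=\int_0^1|\hat F-F|\,dt,\qquad \|\hat p-p\|_1,\qquad \|\hat p-p\|_2^2 .$$
The first is the Wasserstein distance used in [11], and the second is the metric used in [19].

For a class $\Pi$ of protocols, $Err_W(\Pi)$, $Err_1(\Pi)$ and $Err_2(\Pi)$ denote the corresponding minimax errors. Each is the infimum, over protocols in $\Pi$ and all estimators, of the supremum over $P$ of the expected loss. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 2.2 Local Differential Privacy

A mechanism is a jointly measurable density $q(y\mid x)$ with respect to a $\sigma$-finite measure $\lambda$ on a standard Borel output space.

**Definition 2.1.** The mechanism is $\varepsilon$-LDP if $q(y\mid x)\le e^\varepsilon q(y\mid x')$ for all $x,x',y$.

Let $\bar q(y)=\int_0^1q(y\mid x)\,dx$. Outputs with $\bar q(y)=0$ never occur and are ignored. Throughout,
$$K=e^\varepsilon,\qquad N=\frac{n(K-1)^2}{K},\qquad N_m=nm(K-1)^2 .$$
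For $\varepsilon\le1$ we have $N\asymp n\varepsilon^2$ and $N_m\asymp mn\varepsilon^2$.

### 2.3 Piecewise-based Mechanisms

**Definition 2.2.** An $\varepsilon$-LDP mechanism has *$m$ output pieces* if its output space is an interval and, for every $x$, this interval splits into at most $m$ intervals on each of which $q(\cdot\mid x)$ is constant. The class $\mathrm{Out}(m)$ consists of the protocols in which all users apply one such mechanism.

This includes every $m$-piecewise mechanism of [19]. It also allows levels that depend on $x$, and any reference measure $\lambda$.

**Definition 2.3.** An $\varepsilon$-LDP mechanism has *$m$ input pieces* if, for every $y$, the total variation of the function $x\mapsto q(y\mid x)$ is at most $(m-1)(K-1)\inf_xq(y\mid x)$. The class $\mathrm{In}(m)$ consists of the protocols in which each user applies such a mechanism, chosen from public randomness and the earlier reports.

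Privacy bounds the oscillation of $q(y\mid\cdot)$ by $(K-1)\inf_xq(y\mid x)$. So Definition 2.3 holds when $q(y\mid\cdot)$ is a step function with $m$ pieces. It holds with $m=3$ when $q(y\mid\cdot)$ is unimodal on the interval or on the circle.

**Instantiations.** PM, SW and OGPM have three pieces in both senses. The Laplace and staircase mechanisms have three input pieces, as does randomized response on bins.

## 3 Optimal Number of Pieces

This section states the minimax rates and presents the two ideas behind them.

### 3.1 Minimax Rates

**Theorem 3.1.** For all $n\ge1$, $\varepsilon>0$, $m\ge3$ and $\Pi\in\{\mathrm{Out}(m),\mathrm{In}(m)\}$,
$$Err_W(\Pi)\asymp\min\left\{1,\ \frac1{\sqrt n}+\frac{\log(2+N)}{\sqrt N}+\frac1{N_m^{1/3}}\right\}.$$

**Theorem 3.2.** Under the same assumptions, for all $k\ge2$,
$$Err_1(\Pi)\asymp\min\left\{1,\ \sqrt{\frac kn}+\frac k{\sqrt N}+\sqrt{\frac{k^3}{N_m}}\right\}.$$

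Appendix A.2 proves the lower bounds, and Appendix A.4 proves the upper bounds.

In each formula, the three terms are the costs of sampling, of privacy and of having few pieces. Our lower bounds for the first two terms hold for all sequentially interactive $\varepsilon$-LDP protocols. Since the third term vanishes as $m\to\infty$, the first two give the *unrestricted* rate. Comparing terms yields the number of pieces needed.

**Corollary 3.3.** Consider a sequence of parameters along which the unrestricted error tends to zero. Either class attains that error within a bounded factor if and only if

- $m=\Omega(ke^{-\varepsilon})$, for the $\ell_1$ histogram error;
- $m=\Omega(\sqrt N/\log^3N)$, for the Wasserstein error with $\varepsilon\le1$.

**Conditions for optimality.** These statements concern the worst case over $P$, allow any post-processing, and hold up to constants. They do not contradict the hypothesis of [19] about the error of a single report.

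### 3.2 Detailed Solutions

The lower bound must handle an arbitrary assignment of pieces to inputs. The upper bound must make the information about fine detail grow linearly with $m$.

#### 3.2.1 Solution 1: Low-dimensional Approximation

However the pieces are assigned, all output densities lie close to one small linear space. Let $\mathcal H=L^2(d\lambda/\bar q)$ and $q_x=q(\cdot\mid x)$. Privacy gives $\|q_x\|_{\mathcal H}^2\le K$.

**Lemma 3.4.** If $q$ has $m$ output pieces, then for every integer $s\ge1$ there is a subspace $V\subset\mathcal H$ of dimension at most $3s$ such that
$$\operatorname{dist}(q_x,V)^2\le\frac{(m-1)(K-1)^2}{s}\qquad\text{for all }x.$$

*Proof.* (Sketch) Cut the output space at the $s$-quantiles of $\bar q$. Each $q_x$ is constant on all but $m-1$ of the cells. Details are in Appendix A.1. ∎

We then perturb $P$ in directions whose effect on the output density is orthogonal to $V$. The reports say very little about these directions.

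#### 3.2.2 Solution 2: Closed-form Instantiation

Fix integers $B\ge1$, $R\ge1$ and $M=2^L$ with $L\ge0$. Each input is rounded to a triple $(a,b,u)$, consisting of a *block* $0\le a<B$, a *sub-block* $0\le b<M$ and an *offset* $0\le u<R$. The rounding is nondecreasing for the lexicographic order.

The block selects a slot of the output. Within that slot, Hadamard signs encode the sub-block, and the positions of the jumps encode the offset. Moving a jump costs no additional piece.

Let $J$ be a power of two and $H$ the $J\times J$ Sylvester–Hadamard matrix, indexed from zero. Cut $[0,1)$ into $J$ equal segments, and cut each segment into $2R$ equal steps. On step $z\in\{0,\dots,2R-1\}$ of segment $i$, define the *pattern*
$$\sigma^{J,R}_{b,u}=\begin{cases}H_{ib}&\text{if }u\le z<u+R,\\-H_{ib}&\text{otherwise.}\end{cases}$$

Define $s_{b,u}:[0,1)\to\{\pm1\}$ as follows. If $L=0$, it is $\sigma^{1,R}_{0,u}$. If $L\ge1$, it is the concatenation of

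- $\sigma^{M,R}_{b,u}$, compressed to length $1/2$;
- $\sigma^{2^\ell,1}_{b_\ell,0}$ for $\ell=1,\dots,L$, each compressed to length $1/(2L)$, where $b_\ell=\lfloor b/2^{L-\ell}\rfloor$.

Every pattern has integral zero, so $s_{b,u}=1$ on exactly half of $[0,1)$.

**Definition 3.5.** The *slotted Hadamard mechanism* outputs $y\in[0,B)$ with density
$$q(y\mid x)=\begin{cases}Kq_0&\text{if }y\in[a,a+1)\text{ and }s_{b,u}(y-a)=1,\\q_0&\text{otherwise,}\end{cases}\qquad q_0=\frac1{B+(K-1)/2}.$$

Its two levels do not depend on $x$. Dividing the output by $B$ gives a mechanism from $\mathcal D$ to $\mathcal D$, as in [19].

**Lemma 3.6.** This mechanism is $\varepsilon$-LDP. It has at most $12M+1$ pieces of either kind, and three when $M=1$. For each $(b',u')$ there are functions $g_\le$ and $g_=$ on $[0,1)$, both with integral zero, such that for all $(b,u)$,
$$\int g_\le\, s_{b,u}=\mathbf 1\{(b,u)\le(b',u')\},\qquad \int g_\le^2\le2R+2L^2,$$
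$$\int g_=\,s_{b,u}=\mathbf 1\{(b,u)=(b',u')\},\qquad \int g_=^2\le8R .$$

*Proof.* (Sketch) Orthogonality of $H$ isolates one sub-block. The sign on step $z$ then shows whether $u\le z$. Details are in Appendix A.3. ∎

**Example 3.7.** With $M=1$ and $B=\lfloor K\rfloor$, the density is high on one window, half a slot wide, that slides within its slot. Unlike the window of SW, it never crosses into the next slot. Fine-scale errors therefore do not accumulate across blocks, which explains the improvement in Table 1.

## 4 Sharp Constant for Histograms

This section finds the leading constant for $\mathrm{In}(m)$ when the number of pieces is the main source of error. The optimal mechanism treats the bins as a circle $\mathbb Z_k$.

Let $m=2h+1$, and let $1\le T\le k$ be an integer. A *random arc* has a uniform starting bin and an independent length $\min\{\ell,T\}$, where
$$\Pr[\ell=j]=\frac2{4j^2-1},\qquad j=1,2,\dots$$
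Let $\nu$ be the law of the union $S$ of $h$ independent random arcs.

**Definition 4.1.** On an input in bin $j$, the *random-arc mechanism* outputs the set $S$ with probability
$$\frac{1+(K-1)\mathbf 1\{j\in S\}}{Z}\,\nu(S),\qquad Z=1+\frac{(K-1)\,\mathrm E_\nu|S|}{k}.$$

It is $\varepsilon$-LDP. Its likelihood has at most $2h$ jumps, so it has $m$ input pieces.

**Theorem 4.2.** For all $n\ge1$, $\varepsilon>0$, $m\ge3$ and $k\ge2$,
$$Err_2(\mathrm{In}(m))\ge\frac{\big(\cot\frac{\pi}{4k}-1\big)^2}{n(m-1)(K-1)^2+16\pi^2k^3}.$$
If $m$ is odd and the parameters vary so that $mK/k\to0$ and $k^3/N_m\to0$, then
$$Err_2(\mathrm{In}(m))=(1+o(1))\,\frac{16}{\pi^2}\cdot\frac{k^2}{n(m-1)(e^\varepsilon-1)^2}.$$
The random-arc mechanism with $T=\lfloor(k/(mK))^{1/4}\rfloor$ attains this value with a linear unbiased estimator.

*Proof.* (Sketch) The number of jumps bounds the Fisher information about the distribution function at the bin edges. The best use of this budget gives frequency $l$ of the histogram information proportional to $1/\sin(\pi l/k)$. The length law produces this profile because it comes from the Fourier series of $|\sin t|$. Details are in Appendix A.5. ∎

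**Example 4.3.** When $K=o(k)$, the unbiased estimator for $k$-ary randomized response has squared error $(1+o(1))k^2/(n(K-1)^2)$. In the regime of Theorem 4.2, protocols with three input pieces can reduce this by the factor $8/\pi^2$ and no further, even adaptively.

## 5 Comparison with Existing Mechanisms

After rescaling, PM and SW are *window mechanisms*. For a width $w\in(0,1]$, the output lies in $[0,1+w)$, with density $K/(1+Kw)$ on $[x,x+w)$ and $1/(1+Kw)$ elsewhere. Their widths are
$$w_{\rm PM}=K^{-1/2},\qquad w_{\rm SW}=\frac{\varepsilon K-K+1}{K(K-1-\varepsilon)}.$$

**Theorem 5.1.** Let $\gamma_w=(K-1)w/(1+Kw)$ and $n_w=n\gamma_w^2$. If all users apply the window mechanism of width $w\in(0,1]$, the minimax Wasserstein error over estimators is
$$\asymp\min\left\{1,\ n_w^{-1/2}+(w/n_w)^{1/3}\right\}.$$

*Proof.* (Sketch) The output density determines $F(y)-F(y-w)$, and summing these differences recovers $F$. Perturbations that are nearly $w$-periodic almost cancel in the differences. Details are in Appendix A.6. ∎

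For $\varepsilon\ge1$, both mechanisms have $\gamma_w\asymp1$, and $w_{\rm SW}\asymp\varepsilon/K$. This gives their rows of Table 1.

OGPM on the interval has the same output law for all inputs in $[0,C]$, where $C=1/(2\sqrt K+2)$. It cannot distinguish point masses at $0$ and at $C$. Its worst-case Wasserstein error is therefore at least $C/2$, for every $n$ and every estimator.

## 6 Discussion and Extension

### Smooth Densities

The polynomial loss persists for Hölder and Lipschitz densities.

**Corollary 6.1.** Let $0<s\le1$ and $m\ge3$. Over densities satisfying $|f(x)-f(x')|\le|x-x'|^s$, the minimax $L^1$ error of either class is
$$\asymp\min\left\{1,\ n^{-\frac s{2s+1}}+N^{-\frac s{2s+2}}+N_m^{-\frac s{2s+3}}\right\}.$$

*Proof.* Let $k_0=\min\{n^{1/(2s+1)},N^{1/(2s+2)},N_m^{1/(2s+3)}\}$ and $k=\max\{2,\lceil k_0\rceil\}$. The claimed rate is $\asymp k^{-s}$.

The $k$-bin histogram approximates $f$ within $k^{-s}$, so Theorem 3.2 gives the upper bound. For the lower bound, use the family in Step 2 of Appendix A.2 with $\alpha=ck^{-s}$ and $c$ small. This choice satisfies (4). For $\theta\in[-1,1]^d$ the densities lie in the class, because $|\varphi_\theta(x)-\varphi_\theta(x')|\le\alpha\min\{1,k|x-x'|\}$. The $L^1$ error dominates the histogram error, which is $\gtrsim\alpha$ by (5). ∎

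### Circular Domain

The histogram loss does not depend on the geometry of the domain, and cutting a circle turns $m$ arcs into at most $m+1$ intervals. Theorem 3.2 therefore also covers circular data, including the circular mechanism of [19].

### Limitations

The common mechanism in $\mathrm{Out}(m)$ is essential. If public randomness gives users different mechanisms, one-bit reports can simulate general ones at high privacy [6]. The complexity then moves to the input side, which $\mathrm{In}(m)$ measures.

We do not determine a sharp constant for $\mathrm{Out}(m)$. The constants in Theorems 3.1 and 3.2 are not optimized, and we make no claim about the sample size at which the new mechanisms overtake SW in practice.

## 7 Related Work

### Numerical Data Collection under LDP

Mechanism design for bounded numbers has mostly optimized one report [16, 19]. Recent work gives certified numerical optima for the worst-case variance [4] and its exact value at high privacy [15].

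For distributions, Li et al. [11] combined SW with expectation maximization. Zhao et al. [18] observed that SW loses detail on nonsmooth data and proposed a wavelet method. Liu, Hu and Kong [13] obtained cube-root rates, up to logarithms, from randomized threshold queries. The estimator in Theorem 5.1 uses the classical inversion formula for uniform deconvolution [10].

The closest negative result we know is due to Duchi, Jordan and Wainwright [8], who used deconvolution bounds to show that adding Laplace noise to the data is suboptimal for density estimation. Our bounds need no additive structure and are tight in the number of pieces.

### Optimality of LDP Protocols

The unrestricted histogram rate is known [3, 8, 17]. For $\varepsilon\le1$, Liu, Chang and Hu [12] proved that the unrestricted integrated squared error of the distribution function has order $\log^2N/N$. Our logarithmic lower bound uses the same kind of cosine family, with an argument suited to $W_1$. The main new content of Theorems 3.1 and 3.2 is the dependence on $m$.

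Our mechanism builds on Hadamard response and its block version [3], and on dyadic range queries [7]. Perturbing in the directions that a fixed channel sees least is an idea of Acharya, Canonne and Tyagi [2]. Information bounds under interaction appear in [1, 5]. Theorem 4.2 uses the van Trees method [9], and its singular-value step resembles the workload bound of [14].

## 8 Conclusions

We determined, up to universal constants, how accurately a bounded numerical distribution can be learned with $m$-piece LDP mechanisms at every privacy level. For fixed $\varepsilon$, a bounded number of pieces limits the Wasserstein rate to $n^{-1/3}$, and the unrestricted rate takes nearly $\sqrt n$ pieces. For an odd number of input pieces, random arcs attain the optimal leading constant for large histograms with sufficiently many users.

## A Proofs

### A.1 Proof of Lemma 3.4

Let $t_1\le\dots\le t_{s-1}$ be the $j/s$-quantiles of the probability measure $\bar q\,d\lambda$. The *cells* are these points and the at most $s$ intervals that remain after removing them. Each interval cell has mass at most $1/s$.

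Let $V$ be spanned by the functions $\bar q\mathbf 1_C$ for all cells $C$, together with those indicators $\mathbf 1_C$ of interval cells that belong to $\mathcal H$. Then $\dim V\le3s$.

Fix $x$. At most $m-1$ interval cells meet more than one piece of $q_x$. Call these cells bad. On every other cell, $q_x\mathbf 1_C\in V$. On a bad cell we approximate $q_x$ by $\bar q$. Privacy gives $|q_x-\bar q|\le(K-1)\bar q$, so
$$\int_C\frac{(q_x-\bar q)^2}{\bar q}\,d\lambda\le\frac{(K-1)^2}{s}.$$
Summing over the bad cells proves the lemma. ∎

### A.2 Lower Bounds in Theorems 3.1 and 3.2

**Step 1: a shift inequality.** Let $\varphi_1,\dots,\varphi_d$ be functions on $\mathcal D$ with integral zero, and put $\varphi_\theta=\sum_i\theta_i\varphi_i$. Assume $|\varphi_\theta|\le1/2$ for $\theta\in[-2,2]^d$. Let $P_\theta$ have density $1+\varphi_\theta$. Draw $\theta$ from the prior density
$$\mu(\theta)=\prod_i\cos^2(\pi\theta_i/2)\,\mathbf 1\{|\theta_i|\le1\}.$$
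For a sequential protocol in which user $j$ applies the mechanism $q_j$, define the quadratic forms
$$I_q(v)=\int\frac{\big(\int q(y\mid x)\varphi_v(x)\,dx\big)^2}{\bar q(y)}\,d\lambda(y),\qquad \mathcal I(v)=\sum_{j=1}^n\mathrm E\,I_{q_j}(v).$$
Expectations are over $\theta\sim\mu$ and the transcript generated from $P_\theta$.

**Lemma A.1.** Let $c_t,v_t\in\mathbb R^d$ be indexed by a probability space, with averages written $\operatorname{avg}_t$. Suppose
$$\|v_t\|_2\le\tfrac18,\quad 0\le\langle c_t,v_t\rangle\le G,\quad \operatorname{avg}_t\langle c_t,v_t\rangle\ge\tfrac G2,\quad \operatorname{avg}_t\mathcal I(v_t)\le\tfrac1{64}.$$
Then all estimators $\hat\psi_t$ satisfy $\operatorname{avg}_t\mathrm E|\hat\psi_t-\langle c_t,\theta\rangle|\ge G/8$.

*Proof.* Fix $t$ and drop the index. Let $Q_\theta$ be the law of the transcript $z$. Compare the probability measures
$$A=\mu(\theta)\,d\theta\,Q_\theta(dz),\qquad A'=\mu(\theta+v)\,d\theta\,Q_{\theta+v}(dz).$$
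The total variation distance between $\mu$ and $\mu(\cdot+v)$ is at most
$$\big\|\sqrt\mu-\sqrt{\mu(\cdot+v)}\big\|_2\le\|\partial_v\sqrt\mu\|_2=\tfrac\pi2\|v\|_2\le\tfrac14 .$$
Under $P_{\theta+v}$, the density of report $j$ is at least $\bar q_j/2$. The chain rule and $\mathrm{KL}\le\chi^2$ therefore give
$$\mathrm{KL}(Q_\theta\,\|\,Q_{\theta+v})\le2\sum_j\mathrm E_\theta I_{q_j}(v).$$
By the triangle, Pinsker and Jensen inequalities, $\mathrm{TV}(A,A')\le\frac14+\sqrt{\mathcal I(v)}$.

Let $\rho=\mathrm E|\hat\psi-\langle c,\theta\rangle|$. This is also the mean of $|\hat\psi-\langle c,\theta+v\rangle|$ under $A'$. These two losses sum to at least $\langle c,v\rangle$ at every point. Integrating against $A\wedge A'$ gives
$$2\rho\ge\langle c,v\rangle\big(1-\mathrm{TV}(A,A')\big)\ge\tfrac34\langle c,v\rangle-G\sqrt{\mathcal I(v)}.$$
Averaging over $t$ yields $2\operatorname{avg}_t\rho_t\ge3G/8-G/8$. ∎

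In particular, suppose a subspace $E\subset\mathbb R^d$ has dimension at least $d/2$. Take $c_i=e_i$, $v_i=\operatorname{proj}_Ee_i/8$ and $G=1/8$. Since $\operatorname{tr}\operatorname{proj}_E\ge d/2$, every estimator $\hat\theta$ obeys
$$\frac1d\sum_i\mathcal I(\operatorname{proj}_Ee_i)\le1\quad\Longrightarrow\quad\frac1d\sum_i\mathrm E|\hat\theta_i-\theta_i|\ge\frac1{64}.\tag{1}$$

We also need a consequence of privacy. For fixed $y$, the values of $q(y\mid\cdot)$ lie in an interval $[r,Kr]$. Their variance under uniform $x$ is thus at most $(Kr-\bar q)(\bar q-r)\le\bar q^2(K-1)^2/(4K)$. By Bessel's inequality, orthonormal functions $f_i$ with integral zero satisfy
$$\sum_i\int\frac{\big(\int q(y\mid x)f_i(x)\,dx\big)^2}{\bar q(y)}\,d\lambda(y)\le\frac{(K-1)^2}{4K}.\tag{2}$$

**Step 2: perturbations at one scale.** Let $k\ge2$, $d=\lfloor k/2\rfloor$ and $0<\alpha\le1$. Put
$$\Delta_i=\Big[\frac{2i-2}k,\frac{2i}k\Big),\qquad \varphi_i(x)=\frac\alpha4\sin(\pi kx)\,\mathbf 1_{\Delta_i}(x).$$
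Then $\int\varphi_i^2=\alpha^2/(16k)$ and $\int|\varphi_i|=\alpha/(\pi k)$. We claim that each protocol in either class has a subspace $E$ of dimension at least $d/2$ with
$$\frac1d\sum_i\mathcal I(\operatorname{proj}_Ee_i)\lesssim\alpha^2\min\Big\{\frac nk,\frac N{k^2},\frac{N_m}{k^3}\Big\}.\tag{3}$$
It suffices to obtain each bound with its own $E$. We take $E=\mathbb R^d$ unless stated otherwise.

*First two bounds, for any protocol.* Cauchy–Schwarz gives $I_q(e_i)\le\int\varphi_i^2$. Inequality (2) gives $\sum_iI_q(e_i)\le\alpha^2(K-1)^2/(kK)$.

*Third bound, for input pieces.* Let $o_i(y)$ be the oscillation of $q(y\mid\cdot)$ on $\Delta_i$. Since $\varphi_i$ has integral zero, $|\int q\varphi_i|\le\alpha o_i/k$. Moreover,
$$\sum_io_i^2\le\max_io_i\cdot\sum_io_i\le(m-1)(K-1)^2\bar q^2 .$$
Hence $\sum_iI_q(e_i)\le\alpha^2m(K-1)^2/k^2$ for every mechanism the protocol may choose.

*Third bound, for output pieces.* If $d<6$, the second bound implies the third. Otherwise apply Lemma 3.4 with $s=\lfloor d/6\rfloor\asymp k$. Define $\mathcal T:\mathbb R^d\to\mathcal H$ by $\mathcal Tv=\int q_x\varphi_v(x)\,dx$, so that $\mathcal I(v)=n\|\mathcal Tv\|^2$. Let
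$$E=\ker(\operatorname{proj}_V\mathcal T),\qquad\mathcal T'=\operatorname{proj}_{V^\perp}\mathcal T.$$
Then $\dim E\ge d-3s\ge d/2$, and $\mathcal T=\mathcal T'$ on $E$. Composing with an orthogonal projection does not increase the Hilbert–Schmidt norm, so
$$\sum_i\|\mathcal T\operatorname{proj}_Ee_i\|^2\le\sum_i\|\mathcal T'e_i\|^2\le\sum_i\Big(\int|\varphi_i|\Big)^2\sup_x\operatorname{dist}(q_x,V)^2\lesssim d\,\frac{\alpha^2m(K-1)^2}{k^3}.$$
This proves (3).

Consequently, (1) applies whenever
$$\alpha\le c\min\left\{1,\ \max\Big\{\sqrt{k/n},\ k/\sqrt N,\ \sqrt{k^3/N_m}\Big\}\right\},\tag{4}$$
where $c$ is a small universal constant. Under $P_\theta$,
$$p_{2i-1}-p_{2i}=\frac{\alpha\theta_i}{\pi k},\qquad\int_{\Delta_i}(F(t)-t)\,dt=\frac{\alpha\theta_i}{2\pi k^2}.$$
These identities turn an estimator of $p$ or of $F$ into an estimator of $\theta$. The sets $\Delta_i$ are disjoint, so (1) yields
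$$\mathrm E\|\hat p-p\|_1\gtrsim\alpha,\qquad \mathrm E\,W_1(\hat P,P_\theta)\gtrsim\alpha/k.\tag{5}$$

Taking equality in (4) proves the lower bound of Theorem 3.2. For $W_1$, the choice $k=2$ gives $\min\{1,n^{-1/2}+N^{-1/2}\}$. The choice $k=\max\{2,\lceil N_m^{1/3}\rceil\}$ gives $\min\{1,N_m^{-1/3}\}$.

**Step 3: the logarithm.** If $N<16$, Step 2 already gives a constant lower bound. Otherwise set
$$d=\lfloor N^{1/4}/2\rfloor,\qquad\Lambda=\sum_{j\le d}\frac1j,\qquad\varphi_j(x)=\sqrt{\frac{\Lambda j}N}\cos(\pi jx).$$
On $[-2,2]^d$ we have $|\varphi_\theta|\le2d^2/\sqrt N\le1/2$. For $t$ uniform on $[0,1)$, put
$$c_{t,j}=\sqrt{\frac\Lambda N}\,\frac{\sin(\pi jt)}{\pi\sqrt j},\qquad v_{t,j}=\frac{\sin(\pi jt)}{8\sqrt{\Lambda j}},\qquad G=\frac\Lambda{8\pi\sqrt N}.$$
Then $F(t)-t=\langle c_t,\theta\rangle$ and $\|v_t\|_2\le1/8$. Also $\langle c_t,v_t\rangle$ lies in $[0,G]$ and has average $G/2$. Finally,
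$$\varphi_{v_t}(x)=\frac1{8\sqrt N}\sum_j\sin(\pi jt)\cos(\pi jx).$$
Orthogonality in $t$ and (2) give $\operatorname{avg}_tI_q(v_t)\le1/(1024n)$ for every $\varepsilon$-LDP mechanism. Lemma A.1 now gives $\mathrm E\,W_1\ge G/8\gtrsim\log(2+N)/\sqrt N$. ∎

### A.3 Proof of Lemma 3.6

**Privacy and pieces.** The two density levels have ratio $K$. The function $s_{b,u}$ has fewer than $3M$ segments, and it equals $1$ on at most two intervals in each. This gives at most $12M+1$ output pieces. When $M=1$, it equals $1$ on a single interval.

For fixed $y$, the inputs with high density lie in one block and form an interval, possibly empty, in each of its sub-blocks. This gives at most $2M+1$ input pieces.

**Decoding one pattern.** For $0\le z<R$, let $\tau_{b',z}$ equal $RH_{ib'}$ on step $z$ of segment $i$, equal $-RH_{ib'}$ on step $z+R$ of segment $i$, and vanish elsewhere. Then $\int\tau_{b',z}=0$ and $\int\tau_{b',z}^2=R$.

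A pattern has opposite signs on steps $z$ and $z+R$. Orthogonality of the columns of $H$ therefore gives
$$\int\tau_{b',z}\,\sigma^{J,R}_{b,u}=\mathbf 1\{b=b'\}\,\big(2\cdot\mathbf 1\{u\le z\}-1\big).$$
So $(\tau_{b',z}+\tau_{b',R-1})/2$ decodes $\mathbf 1\{b=b',u\le z\}$ with squared norm at most $R$. Taking differences in $z$ decodes $\mathbf 1\{b=b',u=z\}$ with squared norm at most $4R$.

**Combining patterns.** When a pattern is compressed to length $\beta$, compress its decoder too and multiply it by $1/\beta$. This preserves the decoded value and multiplies the squared norm by $1/\beta$. Applied to the first pattern, it gives $g_=$. It also decodes $\mathbf 1\{b=b',u\le u'\}$ with squared norm at most $2R$.

The set $\{b<b'\}$ is a disjoint union of sets $\{b_\ell=\text{const}\}$, at most one for each $\ell$. Each is decoded from its own pattern with squared norm at most $2L$. All these decoders have disjoint supports, so their sum is the required $g_\le$. ∎

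### A.4 Upper Bounds in Theorems 3.1 and 3.2

Let $M_0=1$ if $m<25$. Otherwise let $M_0$ be the largest power of two with $12M_0+1\le m$. Then $M_0\asymp m$, and every power of two $M\le M_0$ gives a protocol in both classes.

Put $\gamma=q_0(K-1)/2$. We always take $B\le K$, so $\gamma\ge(K-1)/(3K)$. In particular, $\gamma\ge1/6$ if $B\ge2$. If $B=\lfloor K\rfloor$, then
$$n\gamma^2B\gtrsim N,\qquad NBm\gtrsim N_m.\tag{6}$$

For $g$ with integral zero, let $g^{a'}(y)=g(y-a')$ on $[a',a'+1)$, and zero elsewhere. For an input rounded to $(a,b,u)$, Definition 3.5 gives
$$\mathrm E\,g^{a'}(Y)=\gamma\,\mathbf 1\{a=a'\}\int g\,s_{b,u},\qquad \Pr[Y<a']=q_0a'+\gamma\,\mathbf 1\{a<a'\}.\tag{7}$$
For a random input, let $P_{a'}$ be the mass of block $a'$ and $\beta_{a'}=q_0(1+(K-1)P_{a'})$. Then
$$\mathrm E\,g^{a'}(Y)^2\le\beta_{a'}\int g^2,\qquad\sum_{a'}\beta_{a'}=q_0(B+K-1)\le2.\tag{8}$$

**Histogram error.** Take $B=\min\{k,\lfloor K\rfloor\}$. Let $M$ be the largest power of two not exceeding $\min\{M_0,k/B\}$, and let $R=\lceil k/(BM)\rceil\le2k/(BM)$. Round the $k$ bins to the first $k$ triples.

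Estimate the mass of triple $(a',b',u')$ by the sample mean of $g_=^{a'}(Y)/\gamma$. This is unbiased by (7). By (8), the variances sum to at most $16MR^2/(n\gamma^2)$. Cauchy–Schwarz gives
$$\mathrm E\|\hat p-p\|_1\le8\sqrt{\frac{k^3}{n\gamma^2B^2M}}.$$
If $B=k$, this is $\lesssim\sqrt{k/n}$. Otherwise, (6) and $1/M\lesssim1/m+B/k$ bound it by a constant times $\sqrt{k^3/N_m}+k/\sqrt N$. A constant estimator has error at most $2$, which accounts for the minimum with $1$.

**Wasserstein error.** We may assume $N\ge1$. Take $B=\lfloor K\rfloor$, let $M$ be the largest power of two not exceeding $\min\{M_0,N\}$, and let $R=\lceil N^{1/3}(BM)^{-2/3}\rceil$. Round the input to one of $BMR$ equal cells.

By (7), the sample mean of
$$\gamma^{-1}\big(\mathbf 1\{Y<a'\}-q_0a'+g_\le^{a'}(Y)\big)$$
is unbiased for $F$ at the right endpoint of cell $(a',b',u')$. Its first two terms vanish when $B=1$. By (6) and (8), its variance, averaged over the cells, is $\lesssim1/n+(R+L^2)/N$.

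Extend these estimates to a step function, and output a nearest distribution function in $L^1$ among those constant on cells. This at most doubles the average error at the endpoints. Since $F$ is monotone, discretization costs at most $1/(BMR)$. Hence
$$\mathrm E\,W_1\lesssim\frac1{\sqrt n}+\frac{L+\sqrt R}{\sqrt N}+\frac1{BMR}\lesssim\frac1{\sqrt n}+\frac{1+L}{\sqrt N}+\frac1{(NBM)^{1/3}}.$$
Here $L\le\log_2N$, and $(NBM)^{-1/3}\lesssim N_m^{-1/3}+N^{-2/3}$ by (6). ∎

### A.5 Proof of Theorem 4.2

**Lower bound.** Let $D$ be the $(k-1)\times k$ matrix of consecutive differences. Its singular values are $2\sin(\pi l/(2k))$ for $1\le l<k$. Their sum is $\Sigma=\cot(\pi/(4k))-1$.

Draw $\theta\in[-1,1]^{k-1}$ from the prior $\mu$ of Appendix A.2. Let the data be uniform within each bin, with bin masses
$$p(\theta)=\frac{\mathbf 1}k+\frac{D^{\mathsf T}\theta}{4k}.$$

For a mechanism with $m$ input pieces, let $r(y)\in\mathbb R^k$ list the bin averages of $q(y\mid\cdot)$. Averaging does not increase oscillation or total variation, so
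$$\|Dr\|_2^2\le\|Dr\|_\infty\|Dr\|_1\le(m-1)(K-1)^2\inf_xq(y\mid x)^2 .$$
The report has density $\langle r,p(\theta)\rangle\ge\inf_xq(y\mid x)$. Its score in $\theta$ is $Dr/(4k\langle r,p(\theta)\rangle)$, whose squared norm is thus at most $(m-1)(K-1)^2/(16k^2)$.

Let $\Xi$ be the gradient in $\theta$ of the joint log-density of $\theta$ and the transcript. It is the sum of the prior score and $n$ martingale differences. Each prior coordinate has Fisher information $\pi^2$, so
$$\mathrm E\|\Xi\|_2^2\le\frac{n(m-1)(K-1)^2}{16k^2}+\pi^2k .$$

We may assume that $\hat p$ lies in the simplex. Since $\mu$ vanishes on the boundary, integration by parts gives $\mathrm E[(\hat p-p)\Xi^{\mathsf T}]=D^{\mathsf T}/(4k)$. The polar decomposition provides a $k\times(k-1)$ matrix $U$ with orthonormal columns and $\operatorname{tr}(U^{\mathsf T}D^{\mathsf T})=\Sigma$. Therefore
$$\frac\Sigma{4k}=\mathrm E\langle\hat p-p,U\Xi\rangle\le\sqrt{\mathrm E\|\hat p-p\|_2^2\;\mathrm E\|\Xi\|_2^2}.$$
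This is the first claim. Under the asymptotic assumptions, $\Sigma\sim4k/\pi$ and the term $16\pi^2k^3$ is negligible.

**Upper bound.** Let $\omega=e^{2\pi i/k}$. For $1\le l<k$, put
$$\chi_l(S)=\sum_{j\in S}\omega^{lj},\qquad \zeta_l=\mathrm E_\nu|\chi_l|^2 .$$
Rotation invariance of $\nu$ gives
$$\mathrm E_\nu\chi_l=0,\qquad \mathrm E_\nu[\mathbf 1\{j\in S\}\chi_l]=\frac{\zeta_l\,\omega^{lj}}k,$$
$$\mathrm E_\nu[\mathbf 1\{j\in S\}|\chi_l|^2]=\frac{\mathrm E_\nu[|S|\,|\chi_l|^2]}k\le\frac{hT}k\zeta_l .$$
So for an input in bin $j$, the statistic $kZ\chi_l/((K-1)\zeta_l)$ is unbiased for $\omega^{lj}$. Put $\delta=(K-1)hT/k$, which tends to zero. Since $Z\le1+\delta$, the second moment of the statistic is at most $k^2(1+\delta)^2/((K-1)^2\zeta_l)$.

Average over users and invert the Fourier transform, with zeroth coefficient $1$. Parseval's identity gives, for every $P$,
$$\mathrm E\|\hat p-p\|_2^2\le\frac{(1+\delta)^2k^2}{n(K-1)^2}\cdot\frac1k\sum_{l=1}^{k-1}\frac1{\zeta_l}.\tag{9}$$

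It remains to evaluate $\zeta_l$. For one random arc $A$, let $a=\Pr[0\in A]\le T/k$ and $b_r=\Pr[0\in A,\ r\in A]$. Inclusion–exclusion shows that $\Pr[0\in S,\ r\in S]$ differs from $(1-2a+b_r)^h$ by a quantity independent of $r$. As $l\ne0$,
$$\zeta_l=k\sum_{r\in\mathbb Z_k}\big[(1-2a+b_r)^h-(1-2a)^h\big]\omega^{lr}.$$
Eventually $a\le1/2$, and the mean value theorem shows that the bracket is within $2h^2ab_r$ of $hb_r$. Also $k\sum_rb_r=\mathrm E|A|^2\le T^2$, and
$$k\sum_rb_r\omega^{lr}=\mathrm E|\chi_l(A)|^2=\Psi_T(\pi l/k),\qquad\text{where }\ \Psi_T(t)=\frac{\mathrm E\sin^2(|A|t)}{\sin^2t}.$$
Thus $|\zeta_l/h-\Psi_T(\pi l/k)|\le2hT^3/k\to0$, uniformly in $l$.

We have $\Psi_T\ge\Pr[|A|=1]\ge2/3$. The Fourier series of $|\sin t|$ reads
$$\sum_{j\ge1}\frac{2\sin^2(jt)}{4j^2-1}=\frac\pi4|\sin t| .$$
Since $T\to\infty$, the functions $1/\Psi_T$ converge to $(4/\pi)\sin t$ uniformly on compact subsets of $(0,\pi)$, and they are bounded by $3/2$. Hence
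$$\frac hk\sum_{l=1}^{k-1}\frac1{\zeta_l}\longrightarrow\frac1\pi\int_0^\pi\frac4\pi\sin t\,dt=\frac8{\pi^2}.$$
Substituting into (9) with $h=(m-1)/2$ completes the proof. ∎

### A.6 Proof of Theorem 5.1

Write $\gamma=\gamma_w$ and $q_0=1/(1+Kw)$. Then $q(y\mid x)=q_0+(\gamma/w)\mathbf 1\{x\le y<x+w\}$.

**Upper bound.** For $t\in[0,1)$ and $0<\eta\le w$, let
$$A_t=[0,\infty)\cap\bigcup_{j\ge0}[t-jw,\ t-jw+\eta).$$
Then $|A_t|\le3\eta/w$ and $|A_t\cap[x,x+w)|=\int_t^{t+\eta}\mathbf 1\{x\le s\}\,ds$. So the sample mean of
$$\frac w{\gamma\eta}\big(\mathbf 1\{Y\in A_t\}-q_0|A_t|\big)$$
has expectation $\eta^{-1}\int_t^{t+\eta}F$. Its integrated bias is at most $\eta$. Since $\Pr[Y\in A_t]\le4\eta/w$, its variance is at most $4w/(n_w\eta)$.

Put $\eta_0=(w/n_w)^{1/3}$ and choose $\eta=\min\{w,\eta_0\}$. The expected $L^1$ error is then $\lesssim n_w^{-1/2}+\eta_0$. Passing to an approximately nearest distribution function costs a constant factor.

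**Lower bound.** Let $\ell(y)\le w$ be the length of $(y-w,y]\cap\mathcal D$. Then $\bar q(y)=q_0+\gamma\ell(y)/w$. Since $w\le1$, we also have $q_0+\gamma\ge1/2$.

First use Step 2 of Appendix A.2 with $k=2$. We have $|\int q\varphi_1|\le\alpha\gamma\ell(y)/w$. The function $z^2/(q_0+z)$ increases for $z\ge0$, so
$$I_q(e_1)\le(1+w)\,\frac{\alpha^2\gamma^2}{q_0+\gamma}\le4\alpha^2\gamma^2 .$$
Applying (1) as in the derivation of (5), the error is $\gtrsim\min\{1,n_w^{-1/2}\}$. If $\eta_0\ge w$, then $\eta_0\le n_w^{-1/2}$ and we are done.

Now assume $\eta_0<w$. Put $J=\lfloor1/w\rfloor$, $d=\lceil2w/\eta_0\rceil$ and $\eta=w/(2d)$, so that $\eta_0/6\le\eta\le\eta_0/4$. For $1\le i\le d$ and $-1\le j\le J$, define
$$\Delta_{ij}=jw+\frac w4+[(i-1)\eta,\ i\eta),\qquad \rho_j=\frac{\min\{j+1,\ J-j\}}J .$$
Let $\varphi_i$ be one sine period of amplitude $\rho_j/4$ on each $\Delta_{ij}$ with $0\le j<J$, and zero elsewhere. Its primitive $\Phi_i$ vanishes off these intervals. On $\Delta_{ij}$ it is $\rho_j$ times a translate of one nonnegative bump, of height at most $\eta$ and integral $\eta^2/(8\pi)$.

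Consecutive $\rho_j$ differ by at most $1/J\le2w$, and $\rho_{-1}=\rho_J=0$. Hence
$$\Big|\int q(y\mid x)\varphi_i(x)\,dx\Big|=\frac\gamma w\,|\Phi_i(y)-\Phi_i(y-w)|\le2\gamma\eta .$$
The left side vanishes outside $\bigcup_{0\le j\le J}\Delta_{ij}$, a set of length at most $2\eta/w$. On that set $\ell(y)\ge w/4$, so $\bar q(y)\ge1/8$. It follows that
$$\mathcal I(e_i)\le64\,n_w\eta^3/w\le1 .$$

Thus (1) applies with $E=\mathbb R^d$. The integral of $F(t)-t$ over $\bigcup_{0\le j<J}\Delta_{ij}$ equals $\theta_i\eta^2\sum_j\rho_j/(8\pi)$, and $\sum_j\rho_j\ge J/4$. These sets are disjoint for different $i$. The Wasserstein error is therefore $\gtrsim dJ\eta^2\asymp\eta_0$. ∎
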